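# Permutation Tests for Directionally Differentiable Functionals in Multiple Sample Problems: A Dichotomy for Local Power

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth functionals, studentized permutation tests are exact under exchangeability and asymptotically as powerful as Wald tests. We study how much of this can be preserved at a kink, by any choice of test statistic. We consider a contrast of a real functional on a Donsker class that has a Lipschitz directional derivative at a common distribution. Tests must have conditional level exactly $\alpha$ given the pooled sample, and must keep their asymptotic level along local sequences.

For the one-sided hypothesis, the power envelope at least favourable local alternatives, many standard errors from the kink, obeys a dichotomy. If the derivative has a rational logarithmic gradient (in a Hilbert–Schmidt sense) and satisfies a sign condition, the envelope is the usual Gaussian one along an open dense set of rays. Otherwise it is a smaller universal curve along every ray on which the derivative has a nonzero gradient. At $\alpha=0.05$, a power of 80%, which other valid tests attain, then falls below 48%. Maxima with nondegenerate ties belong to the second case. The $L^r$ distance from the uniform distribution, at that distribution, belongs to the first case exactly when $r$ is an even integer. For the one-sided Kolmogorov distance, every uniformly valid permutation test suffers the loss along subsequences even on a residual set of fixed distributions at which the functional is differentiable.

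## 1 Introduction

Permutation tests are widely used to compare a parameter across independent samples. They are exact if all samples have the same distribution. After studentization, they often remain asymptotically valid if only the parameters agree; see Neuhaus (1993), Janssen (1997), Chung and Romano (2013, 2016) and Bertanha and Chung (2023). This theory rests on asymptotic linearity. Munko and Dobler (2024) supplied a conditional delta-method that covers all uniformly Hadamard differentiable functionals, and they named directionally differentiable functionals as an open direction. Such functionals include maxima, extreme eigenvalues, distances, and quantiles at a jump of the density.

For the bootstrap, consistency requires a linear derivative (Dümbgen, 1993; Fang and Santos, 2019). This does not settle the matter for permutation tests. They are exact under exchangeability whether or not the permutation distribution converges, and their statistic can be studentized, prepivoted or redesigned at will.

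The closest impossibility results concern other requirements. Hirano and Porter (2012) exclude locally unbiased and quantile-unbiased estimators at a kink. Andrews (2012) shows that tests of moment inequalities that are similar on the whole boundary have poor power. Bei and Navjeevan (2026) show that asymptotically similar tests have flat local power at a point where the gradient of the parameter vanishes. A permutation test has to be similar only on the much smaller set of exchangeable distributions, and it may be conservative on the rest of the null hypothesis.

In this paper, we treat all permutation tests at once. We assume a Donsker class and a nonzero Lipschitz directional derivative $g$ at a distribution $P$. We require the asymptotic level to hold along local sequences at $P$. The decisive property turns out to be algebraic: we call $g$ *Darboux* if $\nabla g/g$ is a ratio of Hilbert–Schmidt polynomials. The main findings are the following.

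1. For a one-sided hypothesis, permutation tests lose no power far out along generic rays if $g$ is Darboux and satisfies a sign condition. In every other case their power envelope is an explicit smaller curve that depends only on the level (Theorem 1). The tests that attain these envelopes may depend on $P$ and on the alternative.
2. If $g$ is not Darboux and has a nonzero gradient somewhere, no studentization makes the one-sided plug-in permutation test locally valid at a level below $1/2$ (Corollary 1).
3. For the one-sided Kolmogorov distance, no uniformly valid permutation test is efficient at all points of differentiability in a natural model, although another uniformly valid test is (Theorem 3).

As in Hirano and Porter (2012), the negative results exploit the smoothness of Gaussian power functions. The positive results combine Stein's (1972) equation with the construction of similar tests by differential operators, which goes back to Wijsman (1958) and Linnik (1968). Polynomials that separate hypotheses also appear in McCormack's (2025) work on unbiased tests in multinomial models.

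Section 2 introduces the model, its Gaussian limit, three power curves and the Darboux property. Section 3 proves the dichotomy. Section 4 applies it to maxima, distances and the inverse map, and Section 5 discusses its scope.

## 2 Framework and Preliminaries

### 2.1 Model and Notation

There are $m\ge2$ independent samples. Sample $j$ consists of $n_j$ i.i.d. observations from $P_j$ and has empirical measure $\mathbb P_j$. Limits in $n$ refer to a sequence of designs with $N=\sum_jn_j\to\infty$ and $n_j/N\to\lambda_j\in(0,1)$. Fix $\alpha\in(0,1)$ and a nonzero vector $c\in\mathbb R^m$ with $\sum_jc_j=0$. For a real functional $\phi$, the hypotheses are
$$H_\le:\ \sum_jc_j\phi(P_j)\le0\qquad\text{and}\qquad H_=:\ \sum_jc_j\phi(P_j)=0 .$$

A *permutation test* is a measurable function $\psi_n$ of the data, with values in $[0,1]$, whose average over the $N!$ permutations of any data set equals $\alpha$. The usual construction, with randomization at the critical value, produces such a test from every statistic.

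Fix a distribution $P$ for which $L_2(P)$ is separable, and a $P$-Donsker class $\mathcal F$ with $\|P\|_{\mathcal F}<\infty$. We use the terminology of van der Vaart and Wellner (2023). Let
$$\mathcal H=\{h\in L_2(P):Ph=0\},\qquad \iota h=(P(fh))_{f\in\mathcal F}.$$
The map $\iota:\mathcal H\to\ell^\infty(\mathcal F)$ is bounded. The closure $\mathbb D_0$ of its range supports the tight $P$-Brownian bridge. The following assumption is in force throughout.

**Assumption 1.** The domain $\mathbb D_\phi\subset\ell^\infty(\mathcal F)$ of $\phi$ contains the empirical measures and all distributions with a square-integrable $P$-density. There is a Lipschitz map $\phi_P':\mathbb D_0\to\mathbb R$, not identically zero, such that
$$t_k^{-1}\big(\phi(P+t_kz_k)-\phi(P)\big)\to\phi'_P(z)$$
whenever $t_k\downarrow0$, $z_k\to z\in\mathbb D_0$ and $P+t_kz_k\in\mathbb D_\phi$.

The function $g=\phi_P'\circ\iota$ is positively homogeneous and Lipschitz on $\mathcal H$. Equip $\mathcal K=\mathcal H^m$ with the inner product $\sum_j\lambda_j\langle h_j,h_j'\rangle$. For $x=(h_1,\dots,h_m)$ put
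$$G(x)=\sum_jc_jg(h_j).$$
Write $\mathbf s=(s,\dots,s)$, and let $\mathcal D=\{\mathbf s:s\in\mathcal H\}$ be the diagonal.

A *local sequence with score $x$* consists of distributions $P_{jn}\ll P$ with $\sqrt N(dP_{jn}/dP-1)\to h_j$ in $L_2(P)$. Truncation shows that one exists for every $x$. Along it, $\sqrt N\sum_jc_j\phi(P_{jn})\to G(x)$.

**Definition 1 (Local validity and envelopes).** A sequence of tests is *locally valid* for $H_\le$ if $\limsup_n\mathrm E\psi_n\le\alpha$ along every local sequence with $G(x)\le0$. For $H_=$, this is required when $G(x)=0$.

The envelopes $\Pi_\le(x)$ and $\Pi_=(x)$ are the suprema of $\limsup_n\mathrm E\psi_n$, at the score $x$, over all locally valid sequences of permutation tests. The supremum over all tests that are locally valid for $H_\le$ is denoted by $\Pi_\le^{\rm all}(x)$.

Call $s\in\mathcal H$ *regular* if $g$ is Gâteaux differentiable at $s$ with $\nabla g(s)\ne0$. For regular $s$ and $R,\delta>0$, define
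$$\sigma^2=\|\nabla g(s)\|^2\sum_j\frac{c_j^2}{\lambda_j},\qquad e=\frac1\sigma\Big(\frac{c_j}{\lambda_j}\nabla g(s)\Big)_{j\le m},\qquad x_R=R\mathbf s+\delta e .$$
Then $e$ is a unit vector orthogonal to $\mathcal D$. By homogeneity,
$$G(R\mathbf s+y)\to\sigma\langle e,y\rangle\qquad(R\to\infty).\tag{1}$$
Since $\phi_P'$ is Lipschitz, (1) holds uniformly on every set whose image under $\iota$, applied componentwise, is totally bounded.

For large $R$, the problem near $R\mathbf s$ therefore looks smooth, and $x_R$ is its least favourable alternative with standardized effect $\delta$. We say that $g$ is *linear near $s$* if $g(s+h)=g(s)+\langle\nabla g(s),h\rangle$ whenever $\|\iota h\|$ is small.

### 2.2 The Gaussian Limit of Permutation Tests

In the limit experiment one observes independent Gaussian processes $X_1,\dots,X_m$ on $\mathcal H$ with
$$\mathrm E_xX_j(u)=\langle h_j,u\rangle,\qquad \operatorname{Cov}(X_j(u),X_j(v))=\langle u,v\rangle/\lambda_j .$$
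Under $x=0$, the process $X(y)=\sum_j\lambda_jX_j(y_j)$ is isonormal on $\mathcal K$. The likelihood ratio of $x$ to $0$ is $\exp(X(x)-\|x\|^2/2)$.

A *power function* is a map $\beta(x)=\mathrm E_x\psi(X)$ with $0\le\psi\le1$. The Wiener chaos expansion of $\psi$ gives
$$\beta(x)=\sum_{k\ge0}\langle b_k,x^{\otimes k}\rangle,\qquad b_k\in\mathcal K^{\otimes k},\quad\sum_kk!\,\|b_k\|^2\le1.\tag{2}$$
Let $Z$ be standard normal. By sufficiency, the restriction of $\beta$ to a line with unit direction has the form $t\mapsto\mathrm E\varphi(Z+t)$ with $0\le\varphi\le1$. In particular, $\beta$ is analytic and has a bounded second derivative.

**Lemma 1.**

(a) Every subsequence of a sequence of tests has a further subsequence along which $\mathrm E\psi_n\to\beta(x)$ for all local sequences, where $\beta$ is a power function. For permutation tests, $\beta=\alpha$ on $\mathcal D$.

(b) Every power function is the limit along a full sequence of tests. If $\beta=\alpha$ on $\mathcal D$, these can be chosen to be permutation tests.

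*Proof.* Put $X_{nj}(u)=\sqrt N\,\mathbb P_ju$. Identify $X_n$ and $X$ with their coordinates in an orthonormal basis of $\mathcal H$. Under $P^N$ we have $X_n\rightsquigarrow X$, and the log likelihood ratio of a local sequence is $X_n(x)-\|x\|^2/2+o_P(1)$.

(a) Choose a subsequence with $(\psi_n,X_n)\rightsquigarrow(\Psi,X)$. Le Cam's third lemma gives the claim with $\psi=\mathrm E[\Psi\mid X]$. A permutation test has expectation $\alpha$ when $P_{1n}=\dots=P_{mn}$.

(b) Approximate $\psi$ in $L_1$ under $x=0$ by uniformly continuous tests $\psi^{(k)}$ that depend on finitely many coordinates. If $k_n\to\infty$ slowly, then $\tilde\psi_n=\psi^{(k_n)}(X_n)$ satisfies $(\tilde\psi_n,X_n)\rightsquigarrow(\psi(X),X)$. This proves the first claim.

Now let $\beta=\alpha$ on $\mathcal D$, and put $S=\sum_j\lambda_jX_j$. The likelihood ratios on $\mathcal D$ span a dense subspace of the square-integrable functions of $S$. Hence $\mathrm E_0[\psi\mid S]=\alpha$.

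The statistic $S_n=\sum_j(n_j/N)X_{nj}$ is permutation invariant. Given the data, any finitely many coordinates of the permuted version of $(X_{nj}-S_n)_j$ converge weakly, in probability, to those of $(X_j-S)_j$ (Munko and Dobler, 2024, Theorem 1). The latter vector is independent of $S$. So the permutation average of $\psi^{(k)}(X_n)$ converges in distribution to $\mathrm E_0[\psi^{(k)}\mid S]$.

For sufficiently slow $k_n$, the permutation average $\bar\psi_n$ of $\tilde\psi_n$ thus tends to $\alpha$ in probability. Set
$$\psi_n=\frac{\alpha\tilde\psi_n}{\bar\psi_n}\ \text{ if }\bar\psi_n\ge\alpha,\qquad \psi_n=1-\frac{(1-\alpha)(1-\tilde\psi_n)}{1-\bar\psi_n}\ \text{ otherwise}.$$
This is a permutation test, and $\psi_n-\tilde\psi_n\to0$ in probability. Contiguity completes the proof. ∎

### 2.3 Three Power Curves

Let $\varphi_1(z)=1\{z>z_{1-\alpha}\}$ and $\varphi_2(z)=1\{|z|>z_{1-\alpha/2}\}$ be the one-sided and two-sided Gauss tests. The next lemma defines a third test $\varphi_3$, which is a principal solution of Markov's moment problem (cf. Karlin and Studden, 1966). We write $\pi_k(t)=\mathrm E\varphi_k(Z+t)$.

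**Lemma 2.** There are $a_1<a_2<a_3$ such that $\varphi_3=1_{[a_1,a_2]\cup[a_3,\infty)}$ satisfies $\pi_3(0)=\alpha$ and $\pi_3'(0)=\pi_3''(0)=0$. The difference $\pi_3(t)-\alpha$ has the sign of $t$.

Moreover, let $b(t)=\mathrm E\varphi(Z+t)$ with $0\le\varphi\le1$, and let $\delta>0$.

(a) If $b(0)\le\alpha$, then $b(\delta)\le\pi_1(\delta)$.

(b) If $b(0)=\alpha$ and $b'(0)=0$, then $b(\delta)\le\pi_2(\delta)$.

(c) If $b(0)=\alpha$, $b'(0)=0$ and $b''(0)\le0$, then $b(\delta)\le\pi_3(\delta)$.

*Proof.* Parts (a) and (b) are the classical optimality properties of the Gauss tests.

The numbers $b(0),b'(0),b''(0)$ are the expectations of $\varphi(Z)$ multiplied by $1$, $Z$ and $Z^2-1$. Perturbing $\varphi\equiv\alpha$ shows that $(\alpha,0,0)$ is an inner point of their range. By the generalized Neyman–Pearson lemma (Lehmann and Romano, 2005, Theorem 3.6.1), this point is attained by the indicator of a set $\{z^3>k_0+k_1z+k_2z^2\}$. Since $b'(0)=0$, this set is not a half-line up to null sets. Hence it has the stated form.

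For $t\ne0$, let $\ell_t$ be the quadratic that interpolates $e^{tz}$ at $a_1,a_2,a_3$. Its leading coefficient is positive, and $e^{tz}-\ell_t(z)$ has the sign of $t\prod_i(z-a_i)$. Under the conditions of (c),
$$e^{\delta^2/2}\big(\pi_3(\delta)-b(\delta)\big)=\mathrm E\big[(\varphi_3-\varphi)(Z)e^{\delta Z}\big]\ge\mathrm E\big[(\varphi_3-\varphi)(Z)\ell_\delta(Z)\big]\ge0 .$$
For $\varphi\equiv\alpha$ the last expectation vanishes. The same comparison, for $t$ of either sign, then gives the sign of $\pi_3(t)-\alpha$. ∎

For $\alpha=0.05$, solving the three equations numerically gives $(a_1,a_2,a_3)\approx(-0.40,-0.29,2.55)$. Only about a tenth of the level is spent in the upper tail. At the effect $\delta$ with $\pi_1(\delta)=0.80$, one has $\pi_2(\delta)\approx0.70$ and $\pi_3(\delta)\approx0.475$.

### 2.4 Darboux Derivatives

A *polynomial* on a Hilbert space is a finite sum $\sum_k\langle b_k,x^{\otimes k}\rangle$ with $b_k$ in the Hilbert tensor powers. All our polynomials are thus of Hilbert–Schmidt type. They are closed under products and under composition with bounded affine maps. A *homogeneous polynomial field* is a map $V:\mathcal H\to\mathcal H$ with $\langle V(s),v\rangle=\langle b,s^{\otimes k}\otimes v\rangle$ for some $k\ge0$ and $b\in\mathcal H^{\otimes(k+1)}$.

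**Definition 2 (Darboux derivative).** The function $g$ is *Darboux* if there is a homogeneous polynomial field $V$ with the following properties. The polynomial $q(s)=\langle V(s),s\rangle$ is not identically zero. On the open dense set $\{q\ne0\}$, the function $g$ is nonzero and Fréchet differentiable, and
$$\frac{\nabla g}{g}=\frac Vq .$$
It is *oriented Darboux* if $V$ can be chosen such that also $gq>0$ on this set.

The name refers to Darboux's first integrals, which are products of powers of polynomials. Examples are linear forms, Euclidean norms of finitely many linear forms, and $Q_1^aQ_2^{1/2-a}$ for positive definite quadratic forms $Q_1,Q_2$ in finitely many coordinates and any real $a$.

Every $s$ with $q(s)\ne0$ is regular. A nonnegative Darboux function is oriented, because $V$ may be replaced by $qV$. Both properties are invariant under $g\mapsto-g$.

**Lemma 3.** Let $g$ be convex and take a negative value. Then $g$ is Darboux if and only if $g(h)=\max(a\langle u,h\rangle,b\langle u,h\rangle)$ for some $u\ne0$ and $0<a\le b$. In that case it is oriented.

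*Proof.* For a function of this form, take $V\equiv u$.

Conversely, let $g$ be Darboux. By convexity, $L=\{h:g(h)=g(-h)=0\}$ is a closed subspace, and $g$ is invariant under translations in $L$. On the symmetric set $\{q\ne0\}$, the functions $g(s)$ and $g(-s)$ both have logarithmic gradient $V/q$. So the unit vector in the direction of $(g(s),g(-s))$ is locally constant there. It is also continuous outside $L$.

Suppose that $L$ has codimension at least two. Given $s$ with $q(s)\ne0$, choose $v$ linearly independent of $s$ modulo $L$. The arc $s\cos t+v\sin t$, $0\le t\le\pi$, avoids $L$ and contains only finitely many zeros of $q$. The unit vector is therefore constant on the arc, which gives $g(s)=g(-s)$. By density $g$ is even, hence nonnegative, a contradiction. So $L$ is a hyperplane, and $g$ has the stated form. ∎

## 3 Main Results

We begin with four lemmas on the Gaussian experiment. The first is the source of all negative results: unless $g$ is Darboux, a valid power function that equals $\alpha$ on the diagonal must be flat along the whole diagonal.

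**Lemma 4 (Rigidity).** Let $\beta$ be a power function with $\beta=\alpha$ on $\mathcal D$, and suppose that $\nabla\beta$ does not vanish identically on $\mathcal D$. If $\beta\le\alpha$ on $\{G=0\}$, then $g$ is Darboux. If $\beta\le\alpha$ on $\{G\le0\}$, then $g$ is oriented Darboux.

*Proof.* Choose $j$ such that the partial gradient $\tilde V(s)=\nabla_{h_j}\beta(\mathbf s)$ is not identically zero, and put $\tilde q(s)=\langle\tilde V(s),s\rangle$. If the $j$th component of $\mathbf s$ is replaced by $h$, then $G$ takes the value $c_j(g(h)-g(s))$.

For $g(h)=g(s)$, Taylor's formula therefore gives $\langle\tilde V(s),h-s\rangle\le C\|h-s\|^2$. Interchanging $h$ and $s$, and using that $\tilde V$ is Lipschitz, we obtain
$$|\langle\tilde V(s),h-s\rangle|\le C'\|h-s\|^2\qquad\text{whenever }g(h)=g(s).\tag{3}$$

If $g(s)=0$, then (3) with $h=(1+t)s$ and $t\to0$ gives $\tilde q(s)=0$.

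If $g(s)\ne0$, take a small $v$ and put $r=g(s)/g(s+v)=1+O(\|v\|)$. By homogeneity, (3) applies to $h=r(s+v)$ and yields
$$(r-1)\tilde q(s)+\langle\tilde V(s),v\rangle=O(\|v\|^2).\tag{4}$$
Hence $\tilde q(s)=0$ implies $\tilde V(s)=0$ on the nonempty open set $\{g\ne0\}$. Since $\tilde V$ is analytic and not identically zero, it follows that $\tilde q\not\equiv0$. Wherever $\tilde q\ne0$, we have $g\ne0$, and (4) shows that $g$ is Fréchet differentiable with
$$\nabla g/g=\tilde V/\tilde q.\tag{5}$$

It remains to pass from an analytic field to a polynomial one. By (2), $\tilde V=\sum_kV_k$ with homogeneous polynomial fields $V_k$ of degree $k$. Put $q_k(s)=\langle V_k(s),s\rangle$, and take the least $k$ with $q_k\not\equiv0$. If $q_k(s)\ne0$, then
$$\tilde q(ts)=t^{k+1}q_k(s)(1+O(t))\tag{6}$$
is nonzero for small $t>0$. By homogeneity, $g$ is nonzero and differentiable at $s$, and (5) reads
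$$\tilde V(ts)=t^{-1}\tilde q(ts)\,\nabla g(s)/g(s).$$
Comparing the coefficients of $t^k$ gives $V_k(s)=q_k(s)\nabla g(s)/g(s)$. So $g$ is Darboux.

Finally, let $\beta\le\alpha$ on $\{G\le0\}$, and suppose that $c_j\ge0$. For small $t>0$, replacing the $j$th component of $\mathbf s$ by $(1-t\operatorname{sgn}g(s))s$ gives a point with $G\le0$. Letting $t\downarrow0$ shows that $g\tilde q\ge0$. By (6), $gq_k>0$ on $\{q_k\ne0\}$. If $c_j<0$, all signs are reversed and we use $-V_k$. ∎

For the converse, we enclose the null hypothesis in a polynomial one that touches it along the diagonal. The null hypothesis itself need not be algebraic.

**Lemma 5.** Let $g$ be Darboux and $q(s)\ne0$. There is a polynomial $p$ on $\mathcal K$ such that $p=0$ on $\mathcal D$, $p\le0$ on $\{G=0\}$, and $\nabla p(\mathbf s)$ is a positive multiple of $e$.

If $gq>0$ on $\{q\ne0\}$, one can achieve $p\le0$ on $\{G\le0\}$. If $g\ge0$, this can be done with a homogeneous $p$ of degree at least two that does not depend on $s$.

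*Proof.* For $x=(h_1,\dots,h_m)$ and $0\le t\le1$, put $h_{jt}=h_1+t(h_j-h_1)$ and
$$q_0=q(h_1),\qquad A_j(t)=\langle V(h_{jt}),h_j-h_1\rangle,\qquad B_j(t)=q(h_{jt})-q_0 .$$
Define the following polynomials in $x$:
$$\Lambda=\sum_jc_j\int_0^1A_j\,dt,\qquad \Xi=\sum_j\int_0^1(A_j^2+B_j^2)\,dt .$$
As polynomials in $t$, the $A_j$ and $B_j$ have bounded degree. Hence $M=\max_j(\|A_j\|_\infty+\|B_j\|_\infty)$ satisfies $M^2=O(\Xi)$. Here and below, constants do not depend on $x$.

If $|q_0|\le2M$, then $|q_0\Lambda|=O(\Xi)$. If $|q_0|>2M$, then $q$ has no zero on the segments, and
$$\frac{g(h_j)}{g(h_1)}=\exp\int_0^1\frac{A_j}{q_0+B_j}\,dt=1+\frac1{q_0}\int_0^1A_j\,dt+O\Big(\frac{M^2}{q_0^2}\Big).$$
Multiply by $c_jq_0|q_0|$ and sum over $j$. Since $\sum_jc_j=0$,
$$|q_0|\Lambda=|q_0|\frac{q(h_1)}{g(h_1)}\,G(x)+O(\Xi).$$
In both cases, $|q_0\Lambda|\le C\Xi$ on $\{G=0\}$. Under the sign condition, also $|q_0|\Lambda\le C\Xi$ on $\{G\le0\}$. The polynomial
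$$p=\operatorname{sgn}\big(g(s)q(s)\big)\,q_0^2\Lambda-C(1+q_0^2)\,\Xi$$
therefore has the required sign.

On $\mathcal D$, the quantities $\Lambda$, $\Xi$ and $\nabla\Xi$ vanish. Moreover $\nabla\Lambda(\mathbf s)=\sigma e\,q(s)/g(s)$, which gives the claim on $\nabla p(\mathbf s)$.

If $g\ge0$, replace $V$ by $qV$, so that $q\ge0$, and take $p=q_0\Lambda-C\Xi$. ∎

The next lemma turns such a polynomial into a nearly efficient test.

**Lemma 6.** Let $s$ be regular and $\delta,\varepsilon>0$. Let $p$ be a polynomial on $\mathcal K$ such that $p(\mathbf s)=0$ and $\nabla p(\mathbf s)$ is a positive multiple of $e$. Then there are power functions
$$\beta_R(x)=\alpha+p(x/R)\rho_R(x),\qquad\rho_R\ge0,$$
with $\liminf_{R\to\infty}\beta_R(x_R)\ge\pi_1(\delta)-\varepsilon$. If $p$ is homogeneous of degree at least two, the test does not depend on $R$, $s$ or $\delta$.

*Proof.* Let $k=\max(2,\deg p)$ and $p_R(x)=R^kp(x/R)$. Let $Y$ be the finite sum of multiple Wiener integrals with $\mathrm E_xY=p_R(x)$, and let $D$ denote the Malliavin derivative (Nualart, 2006).

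For a functional $\Gamma$ that is smooth in the Malliavin sense, the Wick product satisfies
$$Y\diamond\Gamma=\sum_{j=0}^k\frac{(-1)^j}{j!}\langle D^jY,D^j\Gamma\rangle,\qquad \mathrm E_x[Y\diamond\Gamma]=p_R(x)\,\mathrm E_x\Gamma;\tag{7}$$
see Hu and Yan (2009). This identity is immediate for exponential functionals, and it extends by differentiation and density. We construct $\Gamma\ge0$ such that $\alpha+Y\diamond\Gamma$ is a test.

Choose a smooth nondecreasing function $\tau$, constant near $\pm\infty$ and bounded away from $0$ and $1$, such that
$$\mathrm E\tau(Z)=\alpha,\qquad \mathrm E\tau(Z+t)\ge\pi_1(t)-\varepsilon/2\quad\text{for all }t.$$
The function
$$\vartheta(w)=e^{w^2/2}\int_w^\infty(\tau(v)-\alpha)e^{-v^2/2}\,dv$$
is nonnegative and solves Stein's equation $w\vartheta-\vartheta'=\tau-\alpha$. In each tail it is a multiple of $\int_0^\infty e^{-|w|v-v^2/2}dv$. Hence $|\vartheta^{(l)}(w)|\le C_l(1+|w|)^{-l-1}$ for all $l\ge0$.

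Let $\zeta$ be smooth with values in $[0,1]$, $\zeta(0)=1$ and $\zeta=0$ on $[1,\infty)$. For $0<\eta<1$ put
$$\nu=\|DY\|,\qquad W=\frac Y\nu,\qquad\Theta=\frac1{\nu^2}\Big(1+\sum_{j=2}^k\eta^{2-2j}\|D^jY\|^2\Big),\qquad\Gamma=\frac{\zeta(\Theta)\vartheta(W)}\nu,$$
with $\Theta=\infty$ and $\Gamma=0$ if $\nu=0$. Since $\Gamma$ vanishes for $\nu\le1$, it is smooth in the Malliavin sense. It vanishes, together with its derivatives, outside $\{\Theta\le1\}$.

On $\{\Theta\le1\}$ we have $\|D^jY\|\le\eta^{j-1}\nu$ for all $j\ge1$. The Leibniz rule gives
$$\big\|D^l(\|D^jY\|^2)\big\|\le2^l\eta^{2j+l-2}\nu^2 .$$
By the chain rule, for $1\le l\le k$,
$$\|D^l\nu^{-1}\|\le\frac{C\eta}\nu,\qquad\|D^l\Theta\|\le C\eta,\qquad\|D^lW\|\le C(1+|W|),\qquad\Big\|DW-\frac{DY}\nu\Big\|\le C\eta|W| .$$
The decay of $\vartheta^{(l)}$ now yields
$$\|D^l\Gamma\|\le\frac C\nu,\qquad\langle DY,D\Gamma\rangle=\zeta(\Theta)\vartheta'(W)+O(\eta).$$
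The constants depend only on $k$, $\tau$ and $\zeta$. The terms with $j\ge2$ in (7) are thus $O(\eta)$, and Stein's equation gives
$$\big|Y\diamond\Gamma-\zeta(\Theta)(\tau(W)-\alpha)\big|\le C\eta\quad\text{almost surely}.\tag{8}$$
For small $\eta$, therefore, $\psi=\alpha+Y\diamond\Gamma$ takes values in $[0,1]$ and $C\eta\le\varepsilon/2$. By (7), its power function has the required form.

Under $x_R$, the chaos kernels of $Y$ with respect to the centred observation are $R^{k-j}\nabla^jp(\mathbf s+\delta e/R)/j!$. Consequently,
$$R^{1-k}Y\rightsquigarrow\|\nabla p(\mathbf s)\|(Z+\delta),\qquad R^{1-k}\nu\to\|\nabla p(\mathbf s)\|,\qquad R^{1-k}\|D^jY\|\to0\quad(j\ge2),$$
the last two in probability. Thus $\Theta\to0$ in probability and $W\rightsquigarrow Z+\delta$, and (8) gives the power bound. If $p$ is homogeneous of degree $k$, then $p_R=p$. ∎

The remaining constructions need no algebraic assumption.

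**Lemma 7.** Let $s$ be regular and $\delta,\varepsilon>0$. For all large $R$, each of the following can be achieved by some power function $\beta$.

(a) $\beta\le\alpha$ on $\{G\le0\}$, and $\beta(x_R)\ge\pi_1(\delta)-\varepsilon$.

(b) $\beta=\alpha$ on $\mathcal D$, $\beta\le\alpha$ on $\{G\le0\}$, and $\beta(x_R)\ge\pi_3(\delta)-\varepsilon$.

(c) If $g$ is linear near $s$: $\beta=\alpha$ on $\mathcal D$, $\beta\le\alpha$ on $\{G=0\}$, and $\beta(x_R)\ge\pi_2(\delta)-\varepsilon$.

*Proof.* Let $0<\gamma<1$, and let $X^\circ$ be an auxiliary independent isonormal process, to be integrated out at the end. The processes
$$X'=\sqrt{1-\gamma}\,X+\sqrt\gamma\,X^\circ,\qquad X''=X-\sqrt{(1-\gamma)/\gamma}\,X^\circ$$
are independent. The variable $T=X'(e)$ is $N(t,1)$ with $t=\sqrt{1-\gamma}\,\langle e,x\rangle$. Evaluating the components of $X''$ at $f-Pf$, $f\in\mathcal F$, gives a random element $\iota x+\xi$ of $\mathbb D_0^m$. Here $\xi$ is tight and its law does not depend on $x$.

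Put $w(z)=1-\sqrt2e^{-z^2/2}$. Then $|w|\le1$ and
$$\mathrm Ew(T)=\omega(t):=1-e^{-t^2/4}.$$
Since $\pi_2'(0)=\pi_3'(0)=0$, there is $C\ge1$ with $|\pi_k-\alpha|\le C\omega$ for $k=2,3$.

Let $\eta=\gamma\min(\alpha,1-\alpha)$, and choose a compact $K$ with $\Pr(\xi\in K)>1-\eta/C$. Define
$$\chi=1\{\iota x+\xi\in\iota x_R+K\},\qquad\rho(x)=\mathrm E_x\chi .$$
Then $\rho(x_R)\ge1-\gamma$. If $\rho(x)>\eta/C$, the sets $K$ and $K-\iota(x-x_R)$ intersect, so $\iota(x-x_R)\in K-K$. By the uniformity in (1), every $x$ with $G(x)\le0$ therefore satisfies
$$\rho(x)\le\eta/C\qquad\text{or}\qquad t\le t_R,\tag{9}$$
where $t_R\to0$ does not depend on $x$. If $g$ is linear near $s$, $G(x)=0$ and $R$ is large, the second case improves to $t=0$.

For (a), use the test $\chi\,1\{T>z_{1-\alpha}+\gamma\}$. Its power is $\rho(x)\pi_1(t-\gamma)$, which by (9) is at most $\alpha$ on $\{G\le0\}$ for large $R$.

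For (b) and (c), use $k=3$ and $k=2$, respectively, in
$$\psi=\alpha+(1-\gamma)\chi\,(\varphi_k(T)-\alpha)-\eta\,w(T).$$
This takes values in $[0,1]$, and
$$\beta(x)-\alpha=(1-\gamma)\rho(x)(\pi_k(t)-\alpha)-\eta\,\omega(t).$$
The right-hand side vanishes for $t=0$, in particular on $\mathcal D$. It is nonpositive if $\rho(x)\le\eta/C$. This proves validity in (c).

By Lemma 2, there is $t_0>0$ such that $\pi_3(t)-\alpha\le\eta\,\omega(t)$ for all $t\le t_0$. So (9) proves validity in (b) once $t_R\le t_0$.

In all three cases, the power bound at $x_R$ holds if $\gamma$ is small enough. ∎

**Theorem 1 (Dichotomy for the one-sided hypothesis).** Let Assumption 1 hold, let $s$ be regular, and let $\delta>0$. Then
$$\lim_{R\to\infty}\Pi_\le^{\rm all}(x_R)=\pi_1(\delta).$$
For permutation tests, the following holds.

(a) If $g$ is oriented Darboux and $q(s)\ne0$, then $\lim_{R\to\infty}\Pi_\le(x_R)=\pi_1(\delta)$.

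(b) If $g$ is not oriented Darboux, then $\Pi_\le(x_R)\le\pi_3(\delta)$ for every $R>0$, and $\lim_{R\to\infty}\Pi_\le(x_R)=\pi_3(\delta)$.

*Proof.* By Lemma 1, the envelopes are suprema over power functions with $\beta\le\alpha$ on $\{G\le0\}$. For permutation tests, the constraint $\beta=\alpha$ on $\mathcal D$ is added.

Put $b(t)=\beta(R\mathbf s+te)$. Since $b(0)\le\alpha$, all envelopes are at most $\pi_1(\delta)$. The first claim now follows from Lemma 7(a). Part (a) follows from Lemmas 5 and 6, because $\mathcal D$ and $\{G\le0\}$ are cones.

In (b), we have $b(0)=\alpha$, and Lemma 4 gives $b'(0)=0$. Moreover, $G(R\mathbf s+te)=\sigma t+o(t)$ as $t\to0$. Hence $b(t)\le\alpha$ for small $t<0$, and so $b''(0)\le0$. Lemma 2(c) gives the upper bound, and Lemma 7(b) gives the matching lower bound. ∎

**Theorem 2 (The equality hypothesis).** Let Assumption 1 hold, and let $\delta>0$.

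(a) If $g$ is Darboux and $q(s)\ne0$, then $\lim_{R\to\infty}\Pi_=(x_R)=\pi_1(\delta)$.

(b) If $g$ is not Darboux, then $\Pi_=(x)\le\pi_2(\operatorname{dist}(x,\mathcal D))$ for every $x\in\mathcal K$. If, in addition, $s$ is regular and $g$ is linear near $s$, then $\lim_{R\to\infty}\Pi_=(x_R)=\pi_2(\delta)$.

*Proof.* Part (a) follows as in Theorem 1. In (b), Lemma 4 gives $\nabla\beta=0$ on $\mathcal D$. Apply Lemma 2(b) on the line through $x$ and its orthogonal projection onto $\mathcal D$. Since $\operatorname{dist}(x_R,\mathcal D)=\delta$, Lemma 7(c) gives the limit. ∎

Without the Darboux property, a valid permutation test thus gains nothing from knowing the sign of the effect. This rules out the usual one-sided tests altogether.

**Corollary 1 (No studentization is valid).** Let Assumption 1 hold and $\alpha<1/2$. Suppose that $g$ is not Darboux and has a regular point, and that $U_n=\sqrt N\sum_jc_j\phi(\mathbb P_j)$ is measurable. Let $\hat\sigma_n$ be any statistic with values in $(0,\infty)$. Then the permutation test that rejects for large $U_n/\hat\sigma_n$ is not locally valid for $H_=$.

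*Proof.* Suppose that it is. Pass to a subsequence with a limit test $\psi$ as in Lemma 1. Fix a regular $s$, and put
$$T_n=\sigma^{-1}\sqrt N\sum_jc_j\mathbb P_j\nabla g(s),\qquad T=X(e).$$
Work along a local sequence with $P_{1n}=\dots=P_{mn}$ and score $R\mathbf s$. The directional delta-method (Shapiro, 1991) and Le Cam's third lemma give
$$(U_n,T_n)\rightsquigarrow(U^R,T),\qquad U^R=\sum_jc_j\phi_P'\big(R\,\iota s+\lambda_j^{-1/2}\mathbb G_j\big).$$
Here the $\mathbb G_j$ are independent Brownian bridges, and $T$ is standard normal.

Approximate each $\mathbb G_j$ by the partial sums of its expansion in an orthonormal basis of $\mathcal H$. Then (1) and the Lipschitz property show that $U^R-\sigma T\to0$ in probability as $R\to\infty$. Hence
$$\varepsilon_R:=\limsup_n\Pr(U_nT_n\le0)\to0 .$$

By the permutation central limit theorem and contiguity, the fraction of permutations with $T_n>0$ tends to $1/2$ in probability. By exchangeability, the expected fraction with $U_nT_n\le0$ is at most $\varepsilon_R+o(1)$. Markov's inequality shows that the fraction with $U_n>0$ exceeds $\alpha$, except with probability $O(\varepsilon_R)+o(1)$. When it does, the test can reject only if $U_n>0$.

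It follows that $\mathrm E_{R\mathbf s}[\psi1\{T<0\}]=O(\varepsilon_R)$. Since $\mathrm E_{R\mathbf s}\psi=\alpha$, the expectation $\mathrm E_{R\mathbf s}[\psi|T|]$ is bounded away from zero. So $\mathrm E_{R\mathbf s}[\psi T]>0$ for large $R$. This number is the derivative of $\beta$ at $R\mathbf s$ in the direction $e$, contradicting Lemma 4. ∎

**Remark 1 (Exact null sequences).** Definition 1 includes sequences that satisfy the hypothesis only up to $o(N^{-1/2})$. Suppose that $\{g=0\}$ has empty interior, and that $t\mapsto\phi((1+th)P)$ is continuous on $[0,2]$ for all $h\in\mathcal H$ of small supremum norm. Then all upper bounds and Corollary 1 remain true if the level is required only along local sequences that satisfy the hypothesis exactly. In particular, they apply to all permutation tests whose asymptotic size is at most $\alpha$.

To see this, note first that sequences with $G(x)<0$ eventually satisfy $H_\le$. Next let $g(h)=g(s)\ne0$. Choose $h_n\to h$ and $s_n\to s$ in $\mathcal H$ with supremum norms $o(\sqrt N)$. For $t\in[0,2]$,
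$$\sqrt N\Big\{\phi\big((1+th_n/\sqrt N)P\big)-\phi\big((1+s_n/\sqrt N)P\big)\Big\}\to(t-1)g(s).$$
The intermediate value theorem gives zeros $t_n\to1$ of the left-hand side. So (3) holds for such $h$ and $s$, and (5) holds on $\{g\tilde q\ne0\}$.

It remains to show that $\tilde q(s)\ne0$ implies $g(s)\ne0$. Take a ball around $s$ on which $\tilde q\ne0$ and $\tilde V/\tilde q$ is bounded. It contains a point where $g\ne0$. Along the segment from that point to $s$, the function $\log|g|$ has a bounded derivative up to the first zero of $g$. Hence there is no such zero. The rest of the proofs is unchanged.

**Remark 2 (A minimal excess of size).** In Theorem 1(b), fix $x_R$ and $\gamma>0$. There is $\varepsilon>0$ such that every sequence of permutation tests with limiting power at least $\pi_3(\delta)+\gamma$ at $x_R$ has $\limsup_n\mathrm E\psi_n\ge\alpha+\varepsilon$ at some score with $G\le0$. Otherwise a weak-* limit of the corresponding Gaussian tests would contradict the theorem.

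**Remark 3 (A single test).** If $g\ge0$ is Darboux, Lemmas 5 and 6 give, for each $\varepsilon>0$, one locally valid sequence of permutation tests that does not depend on the alternative. As $R\to\infty$, its limiting power at $x_R$ comes within $\varepsilon$ of $\pi_1(\delta)$ for every $\delta>0$ and every $s$ with $q(s)\ne0$.

## 4 Examples and Applications

We now decide the Darboux property for several functionals. Remark 1 applies to all of them.

### 4.1 Maxima and eigenvalues

**Example 1 (Best of several endpoints).** Let $\phi=\max_{i\le k}\phi_i$, where the $\phi_i$ are continuous near $P$ and Hadamard differentiable at $P$. They may be means or restricted mean survival times of several endpoints. Suppose that the set $I$ of maximizing indices at $P$ has at least two elements, and that the influence functions $u_i$, $i\in I$, are linearly independent. Then
$$g(h)=\max_{i\in I}\langle u_i,h\rangle$$
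is convex, takes negative values, and is not a function of one linear form. By Lemma 3, it is not Darboux. It is linear near every $s$ at which the maximum is attained only once. At these points, the limiting envelopes of permutation tests are exactly $\pi_3$ for $H_\le$ and $\pi_2$ for $H_=$.

**Example 2 (Largest eigenvalue).** Let $\phi$ be the largest eigenvalue of the covariance matrix. Suppose that $P$ has a Lebesgue density and finite fourth moments, and that this eigenvalue is multiple at $P$. Let $Y$ collect the coordinates of the centred observation in an orthonormal basis of its eigenspace. Then
$$g(h)=\lambda_{\max}\big(P[hYY^\top]\big).$$
The functions $1$ and $Y_iY_l$, $i\le l$, are linearly independent in $L_2(P)$. So $P[hYY^\top]$ ranges over all symmetric matrices, and Lemma 3 shows that $g$ is not Darboux.

### 4.2 Distances from a reference distribution

**Example 3 ($L^r$ distances).** Let $P$ be uniform on $[0,1]$, and let $\phi(Q)$ be the $L^r[0,1]$ norm of $t\mapsto Q[0,t]-t$, where $1\le r\le\infty$. The cases $r=1,2,\infty$ are the Wasserstein, Cramér–von Mises and Kolmogorov distances. With $I_h(t)=\int_0^th$, we have $g(h)=\|I_h\|_r$. We claim that $g$ is Darboux if and only if $r$ is an even integer.

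For even $r$, the function $g^r$ is a polynomial with kernel $\int_0^1(1_{[0,t]}-t)^{\otimes r}dt$. We can take $V=\nabla(g^r)$.

Conversely, let $g$ be Darboux and $q(s)\ne0$. Suppose first that $r<\infty$. Choose disjoint closed intervals $J_1,J_2$ on which $I_s$ has no zero. Let $v_i$ be the derivative of a nonzero, nonnegative smooth function supported in $J_i$. Let $\kappa$ be smooth, with $\kappa=1$ on $J_1$ and $\kappa=0$ on $J_2$.

The equation $I_{s_t}=(1+(t-1)\kappa)I_s$ defines a line $(s_t)$ through $s$, on which $q$ has finitely many zeros. For all but finitely many $t$,
$$\frac{\langle V(s_t),v_1\rangle}{\langle V(s_t),v_2\rangle}=\frac{\langle\nabla g(s_t),v_1\rangle}{\langle\nabla g(s_t),v_2\rangle}=C|t|^{r-1}\operatorname{sgn}t,\qquad C\ne0 .$$
The left-hand side is rational in $t$, which forces $r$ to be an even integer.

For $r=\infty$, choose $v\ne0$ such that $I_v$ is supported where $|I_s|<g(s)/2$. Then $\langle\nabla g,v\rangle=0$ near $s$, so $\langle V,v\rangle\equiv0$. It follows that $g$ is constant on the line $s+tv$, which is false.

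For the Cramér–von Mises distance, permutation tests therefore reach $\pi_1$ although the derivative is not linear. By Remark 3, the tests involve no unknown quantities, since $P$ is the reference distribution. For the Wasserstein, $L^3$ and Kolmogorov distances, the limiting one-sided envelope is $\pi_3$.

If kinks are dense in the model, the loss spreads to fixed distributions at which the functional is differentiable. Consider the one-sided Kolmogorov distance
$$\phi(Q)=\sup_{0\le t\le1}\big(Q[0,t]-t\big).$$
Let $\mathcal P$ consist of the distributions on $[0,1]$ with a density of at least $1/2$ and with $\phi>0$. Under total variation it is an open subset of a complete metric space, hence a Baire space.

For $P\in\mathcal P$, let $M_P\subset(0,1)$ be the compact set of maximizers. Assumption 1 holds with
$$g(h)=\max_{t\in M_P}\int_0^th\,dP .$$
If $M_P$ is a singleton, then $\phi$ is Hadamard differentiable at $P$, and $s=0$ is regular. Call a sequence of tests *uniformly valid* if $\limsup_n\sup\mathrm E\psi_n\le\alpha$, where the supremum runs over all continuous distributions on $[0,1]$ that satisfy $H_\le$.

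**Theorem 3 (Loss at fixed distributions).** Let $\phi$ be the one-sided Kolmogorov distance.

(a) For every uniformly valid sequence of permutation tests, there is a dense $G_\delta$ set of $P\in\mathcal P$ with the following property. The set $M_P$ is a singleton, and for all $\delta>0$,
$$\liminf_n\mathrm E\psi_n\le\pi_3(\delta)$$
along local sequences at $P$ with score $\delta e$.

(b) There is a uniformly valid sequence of tests whose power along these sequences tends to $\pi_1(\delta)$ at every $P\in\mathcal P$ for which $M_P$ is a singleton.

*Proof.* (a) *Unique maximizers are generic.* The sets $\{\operatorname{diam}M_P<1/k\}$ are open. Given $P$ and $t_0\in M_P$, take $Q\in\mathcal P$ such that $Q[0,t]-t$ is a tent function with its peak at $t_0$. Every proper mixture of $P$ and $Q$ has the unique maximizer $t_0$. So the distributions with a unique maximizer form a dense $G_\delta$ set.

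*Kinks are dense.* Replace $P[0,t]-t$ by its minimum with $\phi(P)-\varepsilon$. This sets the density $f$ equal to one on a set that decreases to $M_P$ as $\varepsilon\downarrow0$. Since $f=1$ almost everywhere on $M_P$, the new distributions converge to $P$ in $\mathcal P$. Their sets of maximizers contain intervals. Their derivatives $g$ are convex, take negative values, and are not functions of one linear form. By Lemma 3, they are not Darboux.

*Flatness spreads.* Let $v_1,v_2,\dots$ be the indicators of $[0,t]$ for rational $t$, and put
$$\gamma_n(P)=\sum_{j\le m}\sum_{k\ge1}2^{-k}\,\Big|\mathrm E_{P^N}\big[\psi_n\sqrt N(\mathbb P_j-P)v_k\big]\Big| .$$
Each $\gamma_n$ is continuous on $\mathcal P$. Along a subsequence as in Lemma 1(a), uniform integrability shows that the expectations converge to positive multiples of directional derivatives of $\beta$ at $0$. These directions span a dense subspace of $\mathcal K$. So $\gamma_n(P)\to0$ along the subsequence if and only if $\nabla\beta(0)=0$.

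By Lemma 4 and Remark 1, $\gamma_n\to0$ at all the kinks constructed above. Hence
$$\{\liminf_n\gamma_n=0\}=\bigcap_l\bigcup_{n\ge l}\{\gamma_n<1/l\}$$
is a dense $G_\delta$ set. Intersect it with the set of distributions with a unique maximizer. At each $P$ in the intersection, some subsequential limit satisfies $\beta(0)=\alpha$, $\nabla\beta(0)=0$, and $\beta(te)\le\alpha$ for $t<0$. Lemma 2(c) gives the claim.

(b) We estimate the sets of maximizers, as in Chernozhukov, Lee and Rosen (2013). Write $F_j$ and $\mathbb F_j$ for the distribution functions of $P_j$ and $\mathbb P_j$, and put
$$\hat M_j=\{t:\mathbb F_j(t)-t\ge\phi(\mathbb P_j)-N^{-1/4}\},\qquad M_{jn}=\{t:F_j(t)-t\ge\phi(P_j)-N^{-1/3}\}.$$
Let $B_j$ be independent standard Brownian bridges, and let $U_n$ be as in Corollary 1. Reject if $U_n-\varepsilon_n$ exceeds the conditional $(1-\alpha+\varepsilon_n)$-quantile of
$$\sum_j\sup_{t\in\hat M_j}c_j\lambda_j^{-1/2}B_j(\mathbb F_j(t)).$$

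The event $\max_j\|\mathbb F_j-F_j\|_\infty\le N^{-1/3}/2$ has probability tending to one, uniformly. On it, for large $N$, the set $M_{jn}$ contains the true and the empirical maximizers and is contained in $\hat M_j$. Under $H_\le$ we then have
$$U_n\le\sum_j\sup_{t\in M_{jn}}c_j\sqrt N(\mathbb F_j-F_j)(t).$$

By the quantile transformation, $\sqrt N(\mathbb F_j-F_j)$ can be coupled with $\lambda_j^{-1/2}B_j\circ F_j$ with an error that tends to zero in probability, uniformly in $F_j$. Replacing $B_j\circ\mathbb F_j$ by $B_j\circ F_j$ also causes a uniformly vanishing error. The test is therefore uniformly valid if $\varepsilon_n\downarrow0$ slowly enough.

If $M_P=\{t_0\}$, the sets $\hat M_j$ shrink to $t_0$ in probability along local sequences. The critical value then tends to $\sigma z_{1-\alpha}$, while $U_n\rightsquigarrow N(\sigma\delta,\sigma^2)$. ∎

### 4.3 Inverse map

**Example 4 (Quantiles and the interquartile range).** Let $P$ have a density with finite positive one-sided limits $f_-$ and $f_+$ at a quantile $\xi$. Inverting the one-sided expansions of the distribution function shows that Assumption 1 holds for this quantile, with
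$$g(h)=\frac{\langle u,h\rangle^+}{f_+}-\frac{\langle u,h\rangle^-}{f_-},\qquad u=P(-\infty,\xi]-1_{(-\infty,\xi]}.$$
If $f_-\ne f_+$, the derivative is not linear. Nevertheless it is oriented Darboux with $V\equiv u$. So permutation tests reach $\pi_1$ whenever $\langle u,s\rangle\ne0$.

The interquartile range, whose smooth case is treated by Ditzhaus, Fried and Pauly (2021), behaves differently. Suppose that the density has such limits at both quartiles and jumps at one of them or at both. Then $g$ is linear on each of four open cones, and its gradients there are nonzero and not all parallel. A polynomial field that is parallel to a fixed vector on an open set is parallel to it everywhere. So $g$ is not Darboux. At the points of these cones, the limiting envelopes are $\pi_3$ for $H_\le$ and $\pi_2$ for $H_=$.

## 5 Discussion

For Lipschitz directional derivatives, we have identified when exactness under exchangeability is compatible with local validity and full one-sided power away from the kink. The criterion is weaker than the linearity required by the bootstrap, but it is still restrictive. By Lemma 3, a convex derivative that takes a negative value meets it only if it is a monotone function of one linear form.

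The upper bounds use only that the rejection probability tends to $\alpha$ along exchangeable local sequences. They therefore also cover Monte Carlo permutation tests, pooled bootstrap tests and other procedures, whenever these have that property. They do not cover tests that are asymptotically conservative under exchangeability. Theorems 1 and 3(b) show that allowing such conservativeness near a kink restores the power.

The envelopes refer to an asymptotic level of at most $\alpha$, with no tolerance. The excess in Remark 2 depends on the alternative and may be small. The tests that prove sharpness in Theorems 1 and 2 may depend on $P$, and we have shown their validity only locally at $P$.

Several questions remain open. These include the exact envelopes at finite $R$, the sharpness of Theorem 2(b) when $g$ is not linear near $s$, and the extension to vector-valued functionals.
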